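# Finitely many rational schemes do not generate all weakly infeasible semidefinite programs over ℚ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Pataki showed that finitely many schemes with real parameters generate all semidefinite systems

$$A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X\succeq 0 \tag{P}$$

whose maximal solution has a given rank. Pataki and Touzov later gave a generator for all weakly infeasible systems. We prove that over the rationals neither class is generated by finitely many schemes. Here a scheme is any rational map with rational coefficients, evaluated at the rational points of an open or convex set.

For a suitable fixed, very large size we construct infinitely many weakly infeasible systems with integer data, such that no scheme with only weakly infeasible outputs produces two of them, even up to rational row operations and rotations. The same holds for systems that are feasible but not strictly feasible. Both results follow from a universality theorem that turns schemes into rational curves on a prescribed variety. In contrast, finitely many schemes do generate all rational infeasible systems of a given size, if a scheme may mix weakly and strongly infeasible outputs.

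## 1. Introduction. The lower bound and the universality theorem

The system (P) may be feasible without having a positive definite solution, and we then call it *weakly feasible*. It is *weakly infeasible* if it is infeasible, although no $y$ satisfies $\sum y_iA_i\succeq0$ and $\sum y_ib_i=-1$. Such systems are hard for solvers, so it is useful to produce them systematically.

Liu and Pataki [5] proved that row operations and rotations $A_i\mapsto V^TA_iV$ bring (P) into a staircase form that displays its infeasibility, or the maximum rank of its solutions. Reversing the process generates every infeasible system and every system with a prescribed maximum rank. Each staircase shape gives one polynomial map, so finitely many "schemes" suffice. Their parameters are real numbers, whereas a test library consists of rational data.

To see the difference, consider the well-known system, easily written in the form (P),

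$$X=\begin{pmatrix}x&a\\a&ax\end{pmatrix}\oplus\begin{pmatrix}a&x\\x&1\end{pmatrix}\succeq0, \tag{1}$$

where $a>0$ is given. Its only solution is $x=\sqrt a$. With rational parameters the generator of [5] misses the case $a=2$, since its feasible outputs have rational solutions. However, (1) is itself a scheme with parameter $a$, which we can add to the list. We show that finitely many such additions are not enough in general.

**Definition 1.** A *scheme* is a pair $(\varphi,U)$. Here $\varphi$ is a rational map with rational coefficients from some $\mathbb R^k$ to the data space of (P), and $U\subseteq\mathbb R^k$ is an open or convex set on which the denominators of $\varphi$ do not vanish. Its *outputs* are the systems $\varphi(u)$ with $u\in U\cap\mathbb Q^k$.

A scheme *generates* (P) if some output arises from (P) by rational row operations and a rational rotation. It is *weakly feasible* (*weakly infeasible*) if all its outputs are.

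The degree and the number of parameters are unrestricted, and a scheme need not supply any certificate.

**Theorem 1.** *There are integers $m$ and $n>p$ for which the following hold.*

1. *There are infinitely many integer systems of order $n$ with $m$ equations, each having a unique solution, of rank $p$, such that no weakly feasible scheme generates two of them.*
2. *There are infinitely many weakly infeasible integer systems of order $n+1$ with $m+n$ equations, such that no weakly infeasible scheme generates two of them.*

Theorem 1 is a consequence of the following result.

**Theorem 2.** *Let $Z$ be an irreducible affine variety over $\mathbb Q$. There are integers $m$ and $n>p$, a dense Zariski open set $Z^\circ\subseteq Z$, and for each $z\in Z^\circ(\mathbb Q)$ two integer systems*

- *$(P_z)$, of order $n$ with $m$ equations, which has a unique solution, of rank $p$;*
- *$(P_z^+)$, of order $n+1$ with $m+n$ equations, which is weakly infeasible,*

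*with the following property. Suppose that a weakly feasible scheme generates $(P_z)$ and $(P_{z'})$, or that a weakly infeasible scheme generates $(P_z^+)$ and $(P_{z'}^+)$. Then there is $\zeta\in Z(\mathbb Q(t))$ with $\zeta(0)=z$ and $\zeta(1)=z'$.*

**Proof of Theorem 1.** Let $Z$ be the elliptic curve $z_2^2=z_1^3-2$. Twice the point $(3,5)$ has first coordinate $129/100$, so this point has infinite order by the Nagell–Lutz theorem [14]. Hence $Z^\circ(\mathbb Q)$ is infinite. A rational map from a line to a curve of genus one is constant, so Theorem 2 forces $z=z'$. ∎

We next place these results in the literature. The reformulations of [5] are a form of facial reduction [1]. They were extended to general cones in [6]. Pataki and Touzov [11] used them to construct every weakly infeasible system, and Pataki [10] to construct every semidefinite program that lacks strict complementarity. These completeness results are over $\mathbb R$, and Theorem 1 does not contradict them.

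The closest negative results concern single instances. Scheiderer [12] used products of Galois conjugate linear forms to find rational polynomials that are sums of squares over $\mathbb R$ but not over $\mathbb Q$. From these, Naldi and Sinn [9, Example 3.8] obtained a strongly infeasible system with no rational Farkas certificate. As (1) shows, an irrational solution or certificate does not by itself rule out a rational scheme.

We borrow several ideas. Encoding equations by incidences goes back to von Staudt and underlies the universality theorems of Mnëv [8] and Vakil [15]. Conjugate hyperplanes appear in [12], and descent from totally real fields in Hillar [4]. Connecting rational points by rational curves is Manin's R-equivalence [7]. The main new step is Lemma 4. It lets the mere persistence of weak feasibility or weak infeasibility force an entire hyperplane arrangement to persist.

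In Section 2 we encode $Z$ by hyperplanes and a finite set $\Sigma$ of their intersection points. In Section 3 we turn these into rational systems in which all points of $\Sigma$ are Galois conjugate. A rational family that keeps one of these points must then keep them all. In Section 4 we deduce that such a family traces a curve on $Z$.

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, and psd for positive semidefinite. A *lift* of a real vector, matrix or linear map is one over $\mathbb R[[t]]$ or $\mathbb R[t]/(t^k)$ that reduces to it at $t=0$. From duality theory we need one known fact.

**Lemma 1.** *If (P) is weakly feasible or weakly infeasible, then some $y$ with $\sum y_ib_i=0$ makes $\sum y_iA_i$ psd and nonzero. If (P) is weakly infeasible, then also some nonzero psd $X$ satisfies $A_i\bullet X=0$ for all $i$.*

For weakly feasible systems see [5, Theorem 2], and for weakly infeasible ones [11, Theorem 1].

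## 2. The arrangement that encodes the variety

Write generators of the ideal of $Z$ as equalities between polynomials with nonnegative integer coefficients. Evaluate both sides by additions and multiplications, starting from $0$, $1$ and the coordinates. Let $\Lambda\subset\mathbb Q[Z]$ be the finite set of all functions that occur, the initial ones included. For a large integer $\nu$, fixed below, put

$$\Gamma_0=\{\alpha\beta+\alpha'\beta':\ \alpha,\beta,\alpha',\beta'\in\Lambda\cup-\Lambda\},\qquad \Gamma=\Gamma_0\cup\{2,4,\dots,2^\nu\}.$$

A *relation* is an identity $\alpha+\beta=\lambda\gamma$ in $\mathbb Q[Z]$ with $\alpha,\beta,\gamma\in\Gamma$ and $\lambda\in\Lambda\setminus\{0\}$. Relations express sums ($\lambda=1$), products ($\beta=0$) and negatives ($\gamma=0$). Following the construction of $\Lambda$ and $\Gamma$ step by step gives two facts.

- **(R1)** Let $R$ be a commutative $\mathbb R$-algebra. Suppose $f:\Lambda\to R$ fixes $0$ and $1$ and preserves the relations within $\Lambda$. Then $f$ is evaluation at a point of $Z(R)$.
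- **(R2)** Let $z\in Z(\mathbb R)$. Suppose $f:\Gamma\to\mathbb R$ satisfies $f(0)=0$ and $f(\alpha)+f(\beta)=\lambda(z)f(\gamma)$ for all relations. Then $f(\gamma)=\gamma(z)f(1)$ for all $\gamma$.

Let $Z^\circ$ consist of the smooth points at which no nonzero function $\alpha+\beta-\lambda\gamma$ vanishes, where $\alpha,\beta,\gamma\in\Gamma$ and $\lambda\in\Lambda$. Fix $z\in Z^\circ(\mathbb Q)$. The values $\gamma(z)$, $\gamma\in\Gamma$, are then distinct.

Put $N=6|\Gamma|$. Let $\Sigma_0\subset\mathbb Q^N$ consist of the vectors in which each value $\gamma(z)$ occurs six times. Since $\Gamma_0=-\Gamma_0$, their common coordinate sum is positive for large $\nu$. Let $x_0$ be the multiple of $x_1+\dots+x_N$ that equals $1$ on $\Sigma_0$.

Choose distinct powers of two $\kappa_\lambda\ge2$ for $\lambda\in\Lambda\setminus\{0\}$. The list of *core forms* consists of

- three copies of $x_i$, for each $i=1,\dots,N$;
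- $\kappa_\lambda$ copies of $x_i+x_j-\lambda(z)x_l$, for each $\lambda\ne0$ and each ordered triple of distinct indices $(i,j,l)$.

Let $c_0$ be the number of members of this list that vanish at a given point of $\Sigma_0$. It depends on neither the point nor $z$. For fixed $\lambda$ and $\gamma$ there are at most $2|\Gamma_0|+2$ relations, so $c_0=O(N)$ as $\nu\to\infty$. Set

$$c=c_0+28,\qquad q=\binom{c+1}2-(N+14),\qquad d=3q+2 .$$

Choose rational polynomials $f_0,f_1,\dots,f_7$ of degrees $N,d,\dots,d$, with only real roots, whose joint splitting field $\Omega\subset\mathbb R$ has Galois group $G=S_N\times S_d^7$. They exist by Hilbert's irreducibility theorem: the rational specializations of generic polynomials that preserve the Galois group are dense in the real coefficient space [13, Chapter 3].

For $a=1,\dots,7$ let $\Theta_a$ be the set of roots of $f_a$, and introduce two variables $u_a,v_a$. The *auxiliary forms* are two copies of

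$$u_a-\theta v_a+\theta^2x_0\qquad\text{for each }\theta\in\Theta_a .$$

Let $\Sigma_a$ be the set of pairs $(u_a,v_a)=(\theta\theta',\theta+\theta')$ with $\theta\ne\theta'$ in $\Theta_a$. At such a pair, with $x_0=1$, just the forms of $\theta$ and $\theta'$ vanish.

Let $E=\mathbb R^{N+14}$ be the space of all these variables, and put $\Sigma=\Sigma_0\times\dots\times\Sigma_7\subset E$. Denote the full list of forms by $(\ell_h)_{h\in H}$, and let $n=|H|$. The list has eight *groups*: the core is group $0$, and the forms involving $u_a$ are group $a$. An index $h$ is *active* at $\sigma\in\Sigma$ if $\ell_h(\sigma)=0$. Each $\sigma$ has $c$ active indices.

Let $r$ be $14d+1$ plus the number of core indices whose form involves $x_1$. Then $q$ and $r$ are $O(N^2)$, while $n\ge N(N-1)(N-2)$. We fix $\nu$, independently of $z$, so large that

$$2r+2\le n/4,\qquad q\le(n/4-1)^2. \tag{2}$$

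**Lemma 2.**

1. *The forms active at $\sigma\in\Sigma$ have common kernel $\mathbb R\sigma$.*
2. *The common kernel of any two forms $\ell_h,\ell_{h'}$, possibly equal, is spanned by the points of $\Sigma$ in it. The same holds for any three of the coordinates $x_1,\dots,x_N$.*

**Proof.** For (1), let $x$ lie in the kernel. Then $x_j=0$ whenever $\sigma_j=0$, so the forms $x_i+x_j-x_l$ give $x_i=x_l$ whenever $\sigma_i=\sigma_l$. By (R2) the core part of $x$ is a multiple of that of $\sigma$. The auxiliary forms then determine all $u_a$ and $v_a$.

For (2), the slice of the kernel by $x_0=1$ is a product of eight affine spaces. It suffices to show that each is affinely spanned by its points from $\Sigma_a$. For $a\ge1$ the factor is the whole plane, a line containing $d-1$ points of $\Sigma_a$, or one such point.

For the core, let $I$ be the set of at most six coordinates involved in the given core forms. The points of $\Sigma_0$ that vanish on $I$ span $\{x_I=0\}$, since outside $I$ they run through all permutations of a nonconstant vector with nonzero sum. By Cramer's rule the kernel within $\mathbb R^I$ is spanned by vectors with entries $\gamma(z)$, $\gamma\in\Gamma_0$. Each of these extends to a point of $\Sigma_0$. ∎

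A lift of the list $(\ell_h)$ is *incidence preserving* if every $\sigma\in\Sigma$ has a lift at which all lifted forms with active indices vanish. It is *standard* if

- its core forms are $x_i$ and $x_i+x_j-\lambda(\zeta)x_l$, for a point $\zeta$ of $Z$ that lifts $z$;
- the two copies of each auxiliary form have the same lift, which is otherwise arbitrary.

**Lemma 3.** *Let $k\ge1$.*

1. *A standard lift is incidence preserving. A standard lift modulo $t^k$ extends to one over $\mathbb R[[t]]$.*
2. *Suppose an incidence preserving lift modulo $t^{k+1}$ is standard modulo $t^k$. Then it becomes standard after a linear change of coordinates and a scaling of the forms, both trivial modulo $t^k$.*

**Proof.** For (1), replace each core entry $\gamma(z)$ of $\sigma$ by $\gamma(\zeta)$. The active core forms still vanish, because $z\in Z^\circ$. Then solve the fourteen active auxiliary equations for the $u_a,v_a$; their matrix is invertible modulo $t$. The extension exists because $Z$ is smooth at $z$.

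For (2), write $\tilde\sigma$ for the lifted points. By Lemma 2 and Nakayama's lemma, the $\tilde\sigma$ with $\ell_h(\sigma)=0$ generate the kernel of the lift of $\ell_h$. So copies of a form have proportional lifts. Take the lifted $x_i$ as new coordinates. The same argument shows that the lift of $x_i+x_j-\lambda(z)x_l$ involves only $x_i,x_j,x_l$. Its three coefficients are units.

Suppose $\sigma_i=\sigma_l\ne0$ and $\sigma_j=0$. The lift of $x_i+x_j-x_l$ determines the ratio $\tilde\sigma_l/\tilde\sigma_i$. This ratio does not depend on $j$, since one such $\sigma$ vanishes at any two prescribed positions outside $\{i,l\}$. Call it $g_{il}$. Points with three equal entries give $g_{ij}g_{jl}=g_{il}$, so we may rescale the coordinates to make all $g_{il}=1$.

Now equal core entries of $\sigma$ have equal lifts. Write $f_\sigma(\gamma)$ for the lift of the entry $\gamma(z)$, and scale $\tilde\sigma$ so that $f_\sigma(1)=1$. For $\lambda\in\Lambda\setminus\{0\}$, the value $f_\sigma(\lambda)$ is determined by a lifted form on any three positions where $\sigma$ reads $(\lambda(z),0,1)$. Two points whose core parts agree, or differ by a transposition, share such positions. Hence $f_\sigma|_\Lambda$ is a map $f$ independent of $\sigma$.

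The patterns $(\lambda(z),0,1)$ and $(0,\lambda(z),1)$ show that the lifted form is a multiple of $x_i+x_j-f(\lambda)x_l$. Thus $f$ preserves the relations within $\Lambda$, and (R1) supplies $\zeta$. All changes we made are trivial modulo $t^k$. ∎

## 3. The weakly feasible and weakly infeasible systems

The group $G$ permutes $1,\dots,N$ as it permutes the roots of $f_0$, and it permutes each $\Theta_a$. It therefore permutes $H$, keeping the numbering of copies. Define semilinear actions on $E\otimes\Omega$, on $\Omega^H$ and on matrices by

$$(g*x)_{g(i)}=g(x_i),\qquad (g*w)_{g(h)}=g(w_h),\qquad (g*X)_{g(h),g(h')}=g(X_{hh'}).$$

On the coordinates $u_a,v_a$ we simply apply $g$. Then $\ell_{g(h)}(g*x)=g(\ell_h(x))$, and **$G$ acts transitively on $\Sigma$**.

By Galois descent, a finite-dimensional $\Omega$-space with a semilinear $G$-action has a basis of fixed vectors [3, Section 2.3]. Let the columns of $V$ be such a basis of $\Omega^H$. A matrix $X$ is fixed exactly when $V^{-1}XV^{-T}$ is rational. In particular, fixed vectors are dense in $\mathbb R^H$, and fixed symmetric matrices are dense in $\mathcal S^n$.

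Fix $\sigma^\circ\in\Sigma$. Choose a fixed vector $\mu$ with nonzero entries such that

- $\mu_h\ell_h(\sigma^\circ)>0$ when $h$ is not active at $\sigma^\circ$;
- $\mu$ takes both signs on the copies of each form active at $\sigma^\circ$.

Put $M(x)=\operatorname{diag}(\mu_h\ell_h(x))$, so that $M(g*x)=g*M(x)$. We write $X[\sigma]$ for the principal submatrix of $X$ on the indices active at $\sigma$. We also split $H$ into two parts whose sizes differ by at most one. The *cross block* of $X$ has its rows in the first part and its columns in the second.

We enlarge $M$ to

$$L(x,s)=M(x)+D(s),\qquad D(s)=\sum_{j=1}^q s_jD_j,$$

where the $D_j$ are provided by the next lemma.

**Lemma 4.** *There are fixed matrices $D_1,\dots,D_q\in\mathcal S^n$ with the following properties.*

1. *For each $\sigma$, the map $(x,s)\mapsto L(x,s)[\sigma]$ has kernel $\mathbb R(\sigma,0)$. Its image $\mathcal H_\sigma$ is therefore a hyperplane.*
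2. *If $\delta:E\to\mathcal S^n$ is linear and $\delta(\sigma)[\sigma]\in\mathcal H_\sigma$ for all $\sigma$, then there is a linear $\pi:E\to\mathbb R^q$ with*
$$\big(\delta(\sigma)-D(\pi\sigma)\big)[\sigma]\in M(E)[\sigma]\quad\text{for all }\sigma .$$
3. *For every nonzero $s\in\mathbb C^q$, the cross block of $D(s)$ has rank greater than $n/4$.*
4. *The hyperplane $\mathcal H_{\sigma^\circ}$ has a positive definite normal vector.*

**Proof.** By the choice of signs, some positive definite diagonal matrix is orthogonal to $M(E)[\sigma^\circ]$. Hence (4) holds on a nonempty Euclidean open set of tuples $(D_j)$. Property (3) holds on a nonempty Zariski open set, since by (2) the blocks of rank at most $n/4$ form a cone of codimension at least $q$. As fixed matrices are dense, it remains to prove the first two properties on a nonempty Zariski open set of real tuples.

Let $Q_\sigma$ be the space of symmetric matrices on the active indices, modulo $M(E)[\sigma]$. By Lemma 2 it has dimension $q+1$. Property (1) says that the $D_j$ are independent in each $Q_\sigma$.

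Let $W\subset\mathbb R^\Sigma$ be the space of restrictions of linear forms, and let $W'$ be a complement of it. Let $K$ be the space of linear maps $\delta$ with $\delta(\sigma)=0$ in $Q_\sigma$ for all $\sigma$, and let $K'$ be a complement of it. Property (2) follows if the map

$$\Psi_D:K'\times(W')^q\to\bigoplus_\sigma Q_\sigma,\qquad(\delta,s)\mapsto\Big(\delta(\sigma)-\sum_js_j(\sigma)D_j\Big)_\sigma$$

is injective. Independence and injectivity are Zariski open conditions, so one example of each suffices.

*A starting tuple.* We have $E=\mathbb R\sigma\oplus\ker x_0$, and on $\ker x_0$ different groups of forms involve disjoint variables. So $Q_\sigma$ is a direct sum of blocks $Q_\sigma^{ab}$, $0\le a\le b\le7$, one for each pair of groups. Each block has constant dimension and depends only on the components of $\sigma$ in $\Sigma_a$ and $\Sigma_b$. For each block choose matrices supported in it that form a basis of $Q^{ab}_\sigma$ for all $\sigma$. Generic matrices will do, as $\Sigma$ is finite.

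For the blocks $(a,a)$ with $a\ge1$ we make a special choice. Given $X\in\mathcal S^n$ and $\theta\in\Theta_a$, put $g_X(\theta)=X_{hh}/\mu_h-X_{h'h'}/\mu_{h'}$, where $h,h'$ are the two copies of the form of $\theta$. If $\theta,\theta'$ are active, then $g_X(\theta)$, $g_X(\theta')$ and six off-diagonal entries are coordinates on $Q^{aa}_\sigma$. We take six generic matrices with zero diagonal, a diagonal matrix with $g_X(\theta)=\theta$, and a diagonal matrix $T_a$ with $g_X(\theta)=1$. The coefficient of $T_a$ in the expansion of $X$ is

$$I_a(X)=\frac{\theta'g_X(\theta)-\theta g_X(\theta')}{\theta'-\theta}.$$

Drop $T_1$, and replace $T_a$ by $T_a-T_1$ for $a\ge2$. The resulting matrices $D_1^0,\dots,D_q^0$ form a basis of the kernel of $I=I_1+\dots+I_7$ in every $Q_\sigma$. In particular they satisfy (1). An element of this kernel has the same $j$th coefficient in the old and the new basis. Let $(a_j,b_j)$ be the block to which this coefficient belongs.

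*A basis of functions.* As $X$ varies, $I_a(X)$ ranges over a space $U_a$ of functions on $\Sigma_a$. Taking powers of $\theta$ for $g_X$, we see that $U_a$ is spanned by $1$ and

$$\psi_k=\theta^{k-1}\theta'+\theta^{k-2}\theta'^2+\dots+\theta\theta'^{k-1}\qquad(2\le k\le d-1).$$

Note that $\psi_2=u_a$. We claim that the functions

$$1,\quad v_a,\quad\psi_k\ (2\le k\le d-1),\quad v_a\psi_{3j},\ \ u_a\psi_{3j}\ (1\le j\le q) \tag{3}$$

are linearly independent on $\Sigma_a$. They have degree at most $d-2$ in each of $\theta,\theta'$, so it suffices to check this for the polynomials. These are homogeneous. The only pairs of equal degree are $\psi_{3j+1},v_a\psi_{3j}$ and $\psi_{3j+2},u_a\psi_{3j}$, and neither pair is proportional.

Extend (3) to a basis of $\mathbb R^{\Sigma_a}$, and call $1,u_a,v_a$ its *linear* elements. On $\Sigma_0$ choose a basis of the linear forms that contains $1$, call its elements linear, and extend it to a basis of $\mathbb R^{\Sigma_0}$. Products of one basis element from each group form a basis of $\mathbb R^\Sigma$. We call them monomials. The space $W$ is spanned by the monomials that have only linear factors, at most one of them nonconstant.

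*The perturbation.* For $a,b\in\{1,\dots,7\}$ write $a\to b$ if $b-a\equiv1,2$ or $4\pmod 7$. Also let $0\to b$ for all $b\ge1$. There are no loops or pairs of opposite arcs, and any two vertices point to a common vertex. (On $1,\dots,7$ this is the classical tournament with Schütte's property [2].)

Choose $\tau_j$ with $a_j\to\tau_j$ and $b_j\to\tau_j$. Let $\omega_j$ be the function $\psi_{3j}$ on $\Sigma_{\tau_j}$, and choose $D_j^1$ with $I(D_j^1)=\omega_j$.

Suppose that $\Psi_{D^0+\varepsilon D^1}$ is injective for no $\varepsilon$. Then it has a polynomial kernel vector $(\delta^0+\varepsilon\delta^1+\cdots,\ s^0+\varepsilon s^1+\cdots)$ with $(\delta^0,s^0)\ne0$.

The constant terms say that $s^0_j(\sigma)$ is the $j$th coefficient of $\delta^0(\sigma)$. Hence a monomial of $s_j^0$ can have nonlinear factors only in the groups $a_j,b_j$. Applying $I$ to the coefficient of $\varepsilon$ gives

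$$\sum_js_j^0\,\omega_j\in \operatorname{span}\big(W\cdot(U_1+\dots+U_7)\big). \tag{4}$$

Let $\mathfrak m$ be a monomial of $s_j^0$. Its factor in group $\tau_j$ is linear, so by (3) the product $\mathfrak m\omega_j$ is again a monomial. Among the groups in which this product is nonlinear, $\tau_j$ is the only one to which all the others point. The factor in that group then determines $j$ and $\mathfrak m$. Hence no cancellation occurs on the left of (4).

A monomial on the right of (4) has at most two nonconstant factors. If it has two, one is linear and the other is some $\psi_k$. So either $\mathfrak m\omega_j$ is nonconstant only in group $\tau_j$, or it is $\psi_{3j}$ times one linear factor from another group. In both cases $\mathfrak m\in W$.

Thus $s_j^0\in W\cap W'=\{0\}$ for all $j$. Then $\delta^0\in K\cap K'=\{0\}$, a contradiction. ∎

We can now define the systems. We treat two cases together.

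**Case 1.** Put $L_0=L$. The system $(P_z)$ asks for a psd matrix of trace one in $V^{-1}(\operatorname{im}L_0)V^{-T}$.

**Case 2.** With $\mathbf 1$ the vector of all ones, put

$$L_0(x,s)=L(x,s)\oplus x_0,\qquad B_0=\begin{pmatrix}0&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}.$$

Replace $V$ by $V\oplus1$, and let $G$ fix the last index, which is never active. The system $(P_z^+)$ asks for a psd matrix in $V^{-1}(B_0+\operatorname{im}L_0)V^{-T}$.

Both affine spaces are rational, and we describe them by independent integer equations. Since $L$ is injective, there are $m=\binom{n+1}2-\binom{c+1}2+1$ equations in Case 1 and $m+n$ in Case 2.

Let $X^\circ=L_0(\sigma^\circ,0)$. Let $Y^\circ$ be the normal vector from Lemma 4(4), scaled to trace one and padded with zeros. Its entries lie in $\Omega$. These two psd matrices are positive definite on complementary index sets, and $Y^\circ\perp\operatorname{im}L_0$. So Lemma 4(1) gives:

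> **(U)** Every psd matrix in $\operatorname{im}L_0$ is a multiple of $X^\circ$. Every psd matrix orthogonal to $\operatorname{im}L_0$ is a multiple of $Y^\circ$.

Thus $(P_z)$ has a unique solution, of rank $p=n-c$.

In Case 2 we have $B_0\bullet Y^\circ=0$. A psd matrix in $B_0+\operatorname{im}L_0$ would therefore have zero rows at the indices active at $\sigma^\circ$, although these rows end in $1$. So $(P_z^+)$ is infeasible. By (U) and $B_0\bullet Y^\circ=0$ it has no Farkas certificate, so it is weakly infeasible.

## 4. Rational families of systems, and the proof of Theorem 2

Let $(P(t))$ be a system with data in $\mathbb Q(t)$ and no pole at $0$. In Case 1 we assume that $(P(0))=(P_z)$, and that $(P(t))$ is weakly feasible for all small rational $t>0$. In Case 2 we assume that $(P(0))=(P_z^+)$, and that these systems are weakly infeasible.

Let $\mathcal M(t)$ be the linear span of the solutions of the equations of $(P(t))$ in Case 1. In Case 2 let it be the solution space of the homogeneous equations.

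The equations are independent at $t=0$. So a rational basis of $\mathcal M(0)$ extends to a basis of $\mathcal M(t)$ over $\mathbb Q(t)$ with no pole at $0$. Applied to the image of a fixed basis of $E\times\mathbb R^q$, this gives a lift $L_t$ of $L_0$ over $\Omega(t)$. It has image $V\mathcal M(t)V^T$ and commutes with $G$, where $G$ fixes $t$ and acts entrywise on $s$. In Case 2 a solution of the equations likewise gives a fixed lift $B_t$ of $B_0$.

Below, statements about $B_t$ or the last row and column are to be ignored in Case 1.

**Lemma 5.** *For each $\sigma\in\Sigma$ there are a lift $\xi_\sigma$ of $(\sigma,0)$ and a symmetric matrix $Y_\sigma$, both over $\mathbb R[[t]]$, such that*

$$Y_\sigma L_t(\xi_\sigma)=0,\qquad Y_\sigma\perp\operatorname{im}L_t,\qquad Y_\sigma\bullet B_t=0. \tag{5}$$

*Moreover, $Y_\sigma(0)$ is zero outside the active block and invertible on it.*

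**Proof.** First let $\sigma=\sigma^\circ$. For a sequence of positive rationals $t\to0$, Lemma 1 gives nonzero psd matrices $L_t(\xi)$ and $Y$ that satisfy (5). By (U) and compactness we can scale them so that $\xi\to(\sigma^\circ,0)$ and $Y\to Y^\circ$, with $x_0(\xi)=1$ and $\operatorname{tr}Y=1$.

Consider (5) with these two normalizations as polynomial equations in $(\xi,Y)$. Their Jacobian at the limit point is injective. Indeed, a vector $(\dot\xi,\dot Y)$ in its kernel satisfies $\dot YX^\circ+Y^\circ L_0(\dot\xi)=0$. The active block of this equation gives $L_0(\dot\xi)[\sigma^\circ]=0$, hence $\dot\xi=0$. Then $\dot Y$ is supported on the active block, is orthogonal to $\mathcal H_{\sigma^\circ}$, and has trace zero. So $\dot Y=0$.

Select a square subsystem with invertible Jacobian. It has a locally unique analytic solution, whose Taylor coefficients lie in $\Omega$. This solution satisfies the remaining equations along our sequence, hence identically.

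Finally apply $g\in G$ to the Taylor coefficients. This preserves (5) and gives a solution for $g*\sigma^\circ$. As $G$ is transitive on $\Sigma$, the lemma follows. ∎

**Lemma 6.** *After a congruence and a linear change of the variables $(x,s)$, both over $\mathbb R[[t]]$ and trivial modulo $t$, the matrix $L_t(x,0)$ is diagonal. Its first $n$ diagonal entries are $\mu_h\tilde\ell_h(x)$, for a standard lift $(\tilde\ell_h)$.*

**Proof.** Besides these two operations, we may add an element of $t\cdot\operatorname{im}L_t$ to $B_t$. A congruence acts on both $L_t$ and $B_t$. All three operations preserve the conclusion of Lemma 5.

Let $\mathcal J$ be the space of matrices $\operatorname{diag}(\mu_he_h)$ in which $e_h$ is zero on the core and equal on the two copies of each auxiliary form. We arrange the following by induction on $k\ge1$:

> Modulo $t^k$, the matrix $L_t(x,0)$ is diagonal, and its leading block of order $n$ equals $M_t(x)=\operatorname{diag}(\mu_h\tilde\ell_h(x))$ for a standard lift over $\mathbb R[[t]]$. The leading block of $B_t$ lies in $t\mathcal J[[t]]$ modulo $t^k$.

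This holds for $k=1$. The operations that take us from $k$ to $k+1$ will be trivial modulo $t^k$, so their product converges.

**Step 1: the leading block.** By (5), the Schur complement of the inactive block in $L_t(\xi_\sigma)$ is zero. As a function of $\xi$, this Schur complement has derivative $L(\cdot)[\sigma]$ at $t=0$, $\xi=(\sigma,0)$. By Lemma 4(1), it has at most one zero modulo $t^k$ that lifts $(\sigma,0)$ and has $x_0=1$.

Lemma 3(1) supplies such a zero $(\tilde\sigma,0)$, with $M_t(\tilde\sigma)[\sigma]=0$. After scaling $\xi_\sigma$, we thus have

$$\xi_\sigma\equiv(\tilde\sigma,0)+t^k(x'_\sigma,s'_\sigma)\pmod{t^{k+1}}.$$

Write the leading block of $L_t(x,0)$ as $M_t(x)+t^k\delta(x)$ modulo $t^{k+1}$. The active rows of $L_t(\xi_\sigma)$ vanish modulo $t^k$. Since the Schur complement is zero, the active block vanishes modulo $t^{2k}$. Hence

$$\big(\delta(\sigma)+M(x'_\sigma)+D(s'_\sigma)\big)[\sigma]=0 .$$

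By Lemma 4(1) and (2), $s'_\sigma=\pi\sigma$ for a linear map $\pi$. Substituting $s+t^k\pi x$ for $s$ makes all $s'_\sigma$ zero.

Now an off-diagonal entry $\delta_{hh'}$ vanishes at every $\sigma$ where $h$ and $h'$ are both active. By Lemma 2 it is a combination of $\ell_h$ and $\ell_{h'}$. A congruence by $I+t^kS$ adds $S_{hh'}\mu_h\ell_h+S_{h'h}\mu_{h'}\ell_{h'}$ to this entry, so a suitable $S$ removes all these entries.

The leading block is now diagonal modulo $t^{k+1}$, and its entries, divided by the $\mu_h$, form an incidence preserving lift. By Lemma 3, a change of coordinates and a diagonal congruence make this lift standard. This finishes Case 1.

**Step 2: the last column.** Modulo $t^{k+1}$, write the first $n$ entries of the last column of $L_t(x,0)$ as $t^kw(x)$. Write the leading block of $B_t$ as $tJ_t+t^kC$, with $J_t\in\mathcal J[[t]]$. Let $\bar Y_\sigma$ be the leading block of $Y_\sigma(0)$.

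The first equation in (5) shows that $Y_\sigma$ is supported on the active block modulo $t^k$. It also shows that the last column of $Y_\sigma$ is $(-t^k\bar Y_\sigma w(\sigma),\,0)$ modulo $t^{k+1}$.

For $J\in\mathcal J$ we can solve $J[\sigma]=M_t(x)[\sigma]$ using only the variables $u_a,v_a$. So the second equation in (5) gives $J\bullet Y_\sigma\equiv0$ modulo $t^k$. The third equation now says that

$$\delta(x):=x_0C-\mathbf 1w(x)^T-w(x)\mathbf 1^T$$

satisfies $\delta(\sigma)\bullet\bar Y_\sigma=0$, that is, $\delta(\sigma)[\sigma]\in\mathcal H_\sigma$ for all $\sigma$.

Take $\pi$ from Lemma 4(2). As in Step 1, each off-diagonal entry $(h,h')$ of $\delta(x)-D(\pi x)$ is a combination of $\ell_h$ and $\ell_{h'}$.

The space $\ker x_0$ is spanned by vectors $x$ with at most two nonzero coordinates. For such an $x$, at most $2r$ of the numbers $\ell_h(x)$ are nonzero, and $\delta(x)$ has rank at most two. So the cross block of $D(\pi x)$ has rank at most $2r+2$. By (2) and Lemma 4(3), $\pi x=0$.

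Hence $\pi x=x_0s^*$ for a constant vector $s^*$. Subtracting $t^kL_t(0,s^*)$ from $B_t$, we obtain

$$\delta(\sigma)[\sigma]\in M(E)[\sigma]\quad\text{for all }\sigma. \tag{6}$$

In particular, $w_h+w_{h'}\in\operatorname{span}(\ell_h,\ell_{h'},x_0)$ for $h\ne h'$. Apply this to the three pairs formed by $h$ and two other indices that are copies of $x_i$. We get $w_h\in\operatorname{span}(\ell_h,x_i,x_0)$ for every $i$, hence $w_h\in\operatorname{span}(\ell_h,x_0)$. A congruence as in Step 1 removes $w$, without changing the leading block of $L_t(x,0)$ modulo $t^{k+1}$.

This congruence may change $C$, so we repeat the derivation of (6), now with $w=0$. We obtain $C[\sigma]\in M(E)[\sigma]$ for all $\sigma$. Any two indices are active together at some $\sigma$. Therefore $C=\operatorname{diag}(\mu_he_h)$, with $e_h$ equal on copies of a form.

Subtract a suitable $t^kL_t(x,0)$ from $B_t$ to make $e_h=0$ for the forms $x_i$. Points with $\sigma_i=\sigma_j=\sigma_l=0$ then show that $e_h=0$ for all core forms. So $C\in\mathcal J$, and the induction is complete. ∎

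Lemma 6 yields a point $\zeta\in Z(\mathbb R[[t]])$ with $\zeta(0)=z$. To prove that $\zeta$ is a rational function of $t$, we recover it intrinsically from $\mathcal M(t)$.

**Definition 2.** Let $\mathcal M$ be a linear space of symmetric matrices over an algebraically closed field $\mathbb F\supseteq\mathbb Q$. Let $\mathcal D$ be the span of its elements of rank at most $n/4$. We say that $\mathcal M$ has *type* $\zeta\in Z^\circ(\mathbb F)$ if, for some independent linear forms $x_1,\dots,x_N$ on $\mathcal D$,

$$\det|_{\mathcal D}=f\cdot\prod_ix_i^3\cdot\prod_{\lambda\ne0}\ \prod_{(i,j,l)}\big(x_i+x_j-\lambda(\zeta)x_l\big)^{\kappa_\lambda},$$

where the polynomial $f$ is nonzero, cube-free, and coprime to the other factors.

Having type $\zeta$ is preserved by congruences. By the Nullstellensatz it is also preserved on passing to a larger algebraically closed field.

**Lemma 7.** *A space has at most one type. Over an algebraic closure $\mathbb F$ of $\mathbb R((t))$, the space $\mathcal M(t)$ has the type $\zeta$ given by Lemma 6, and $\zeta\in Z(\mathbb Q(t))$.*

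**Proof.** The $x_i$ are the factors of multiplicity three. The factors belonging to $\lambda$ are those of multiplicity $2\kappa_\lambda$ or $6\kappa_\lambda$. So the $x_i$ are determined up to order and scaling.

The factors belonging to $\lambda=1$ force all the scalings to agree up to sign. Unequal signs would put some $x_i+x_j+x_l$ among these factors, so the scalings agree. The factors belonging to $\lambda$ now determine $\lambda(\zeta)$. As $\Lambda$ contains the coordinates, $\zeta$ is unique.

Next take $L_t$ as in Lemma 6, and let $s\in\mathbb F^q$ be nonzero. The cross block of $L_t(x,s)$ equals that of $L_t(0,s)$. The $t$-adic valuation extends to $\mathbb F$, with residue field $\mathbb C$. Scale $s$ to be integral with nonzero residue. By Lemma 4(3) the residue of the cross block has rank greater than $n/4$, hence so does the block.

On the other hand, $L_t(x,0)$ has rank at most $r$ when $x$ is a unit vector. Thus $\mathcal D=\{L_t(x,0):x\in E\otimes\mathbb F\}$. Forms that are not proportional at $t=0$ have nonproportional lifts, so the determinant factors as required.

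Every automorphism of $\mathbb F$ over $\mathbb Q(t)$ preserves $\mathcal M(t)$, so by uniqueness it fixes $\zeta$. The fixed field of these automorphisms is $\mathbb Q(t)$. ∎

**Proof of Theorem 2.** Let $u,u'\in U$ be the rational parameters that give the two systems, and put

$$(P(t))=\varphi\big(u+t(u'-u)\big).$$

Its data lie in $\mathbb Q(t)$ and have no pole at $0$ or $1$. Since $U$ is open or convex, $(P(t))$ is an output of the scheme for all rational $t\in[0,1]$ close enough to either end.

After a constant rational reformulation, the results of this section apply at $t=0$. So $\mathcal M(t)$ has a type $\zeta\in Z(\mathbb Q(t))$ with $\zeta(0)=z$. Applied with $1-t$ in place of $t$, they give a type $\zeta'\in Z(\mathbb Q(t))$ with $\zeta'(1)=z'$. Embed the two algebraically closed fields in a common one over $\mathbb Q(t)$. Uniqueness of the type gives $\zeta=\zeta'$. ∎

## 5. Discussion

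We begin with the scope of Definition 1.

**Remark 1.** Taking $\varphi$ to be the identity gives a statement about normal forms. For the sizes in Theorem 1, no finite list of convex sets of weakly feasible systems contains a rational reformulation of every rational system with maximum rank $p$. The analogous statement holds for weak infeasibility. So adding finitely many patterns to the staircases of [5] does not make that normal form complete over $\mathbb Q$.

Theorem 1 also covers generators that read rational parameters from an open set, perform a bounded number of arithmetic operations, and branch on signs, provided no tested quantity is zero. Each computation path is then a scheme.

Some restriction on zero tests is necessary. By quantifier elimination, a program of bounded length can test whether its input is weakly infeasible, print the input if so, and print a fixed instance otherwise.

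Our systems are degenerate in the mildest way.

**Remark 2.** Over $\mathbb R$ both $(P_z)$ and $(P_z^+)$ reach the staircase forms of [5] with a single facial reduction step, given by $Y^\circ$. The obstruction comes from the Galois conjugates of this one matrix.

The next result shows that the word "weakly" cannot be removed from Theorem 1(2).

**Proposition 1.** *For every $n$ and $m$, finitely many schemes with only infeasible outputs produce all infeasible rational systems.*

**Proof.** By [5, Theorem 1], each infeasible system has a $y$ with $\|y\|_\infty=1$, $\sum y_jA_j\succeq0$ and $\sum y_jb_j\le0$. Fix an index $i$ and a sign. Let $T$ be the set of infeasible systems that have such a $y$ with $y_i=\pm1$. It suffices to cover the rational points of $T$.

Let $\Delta$ be the data vector with $\pm(I,-1)$ in equation $i$ and zeros elsewhere. There is a constant $\eta>0$ such that, for $P\in T$ and $\varepsilon\ge0$, every system within distance $\eta\varepsilon$ of $P+\varepsilon\Delta$ is infeasible.

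The set $T$ is semialgebraic over $\mathbb Q$. Outside a subvariety of smaller dimension, it is open in the smooth real locus of its Zariski closure over $\mathbb Q$. By induction, $T$ is a finite union of sets $S$ of the following kind: $S$ is open in the zero set of a polynomial map $f$ with rational coefficients, whose Jacobian $J$ has full row rank on $S$. For each $S$ define

$$\varphi(P,\rho)=P-J^T(JJ^T)^{-1}f(P)+\rho\,\|f(P)\|^2\Delta ,$$

with $J$ evaluated at $P$.

Near any $P_0\in S$, the Newton step in this formula lands within $O(\|f(P)\|^2)$ of $S$. So for large rational $\rho_0$, all values of $\varphi$ on a neighborhood of $(P_0,\rho_0)$ are infeasible. Also $\varphi(P_0,\rho_0)=P_0$. Let $U$ be the union of these open neighborhoods. ∎

This proposition is only an existence statement, since recognizing $U$ may be as hard as recognizing infeasibility.

## 6. Conclusion

Elementary reformulations describe the degenerate semidefinite systems over $\mathbb R$ by finitely many patterns. Over $\mathbb Q$, for suitable sizes, no finite collection of schemes in the sense of Definition 1 generates exactly the weakly feasible systems, or exactly the weakly infeasible ones.

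The order $n$ in our construction is very large, and we have not tried to minimize it. We do not know the smallest order for which Theorem 1 holds. We also leave open whether the analogous statement holds for semidefinite programs with a positive duality gap.

## References

1. J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83 (1981), 495–530.
2. P. Erdős. On a problem in graph theory. *Math. Gazette* 47 (1963), 220–223.
3. P. Gille and T. Szamuely. *Central Simple Algebras and Galois Cohomology.* Cambridge University Press, 2006.
4. C. J. Hillar. Sums of squares over totally real fields are rational sums of squares. *Proc. Amer. Math. Soc.* 137 (2009), 921–930.
5. M. Liu and G. Pataki. Exact duality in semidefinite programming based on elementary reformulations. *SIAM J. Optim.* 25 (2015), 1441–1454.
6. M. Liu and G. Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Math. Program.* 167 (2018), 435–480.
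7. Yu. I. Manin. *Cubic Forms.* North-Holland, 1974.
8. N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Lecture Notes in Math.* 1346, Springer, 1988, 527–543.
9. S. Naldi and R. Sinn. Conic programming: infeasibility certificates and projective geometry. arXiv:1810.11792.
10. G. Pataki. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942.
11. G. Pataki and A. Touzov. An echelon form of weakly infeasible semidefinite programs and bad projections of the psd cone. arXiv:2110.11437.
12. C. Scheiderer. Sums of squares of polynomials with rational coefficients. *J. Eur. Math. Soc.* 18 (2016), 1495–1513.
13. J.-P. Serre. *Topics in Galois Theory.* Jones and Bartlett, 1992.
14. J. H. Silverman and J. Tate. *Rational Points on Elliptic Curves.* Springer, 1992.
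15. R. Vakil. Murphy's law in algebraic geometry: badly-behaved deformation spaces. *Invent. Math.* 164 (2006), 569–590.
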